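# Full Fine-tuning Rates in Place: A Cube-Root Budget Law for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective fine-tuning computes gradients and keeps optimizer state for only $M$ of the $G$ parameter groups at each step. We determine how small $M$ can be before this costs more steps than full fine-tuning (FT), for smooth convex losses with exact gradients. Let $R_1$ and $R_2$ be known bounds on the group-$\ell_1$ and Euclidean distances to a minimizer, and let $s=R_1^2/R_2^2$. Our method overwrites a single copy of the weights and stores only $O(M)$ further group vectors and $O(G)$ scalars. With $M=\lceil G(s/T)^{1/3}\rceil$, it attains the optimal $O(LR_2^2/T^2)$ error of accelerated FT in the same $T$ steps. This holds with probability at least $3/4$, provided that $T\ge s$ and $G\ge s^{1/3}T^{5/3}(2\log 8T)^{3/2}$. For high-dimensional groups, no zero-respecting method can use a budget of smaller order, even with unlimited memory. When dense optimizer state is allowed, we determine the minimax error of zero-respecting methods up to universal constants for all $T$, $M$ and $G$.

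## 1. Introduction

Gradients and optimizer states account for much of the memory used by full fine-tuning. The paper *Low-cost Full Fine-tuning* (LC-FT, 2026) asks whether FT can be approached under a small per-step budget. It proposes the Think–Touch paradigm, which chooses a few groups from past observations and differentiates and updates only those. It proves convergence under a Polyak–Łojasiewicz condition. It also compares a bandit selector with a greedy oracle, assuming that normalized gradient energies drift slowly.

Those results do not say whether a small budget can keep pace with FT. The classical bounds suggest that it cannot. Accelerated coordinate descent with uniform sampling needs $G/M$ times as many steps as accelerated FT, and it still stores momentum for every parameter (Nesterov, 2012; Fercoq & Richtárik, 2015).

We therefore study the quantitative form of the question: *What is the smallest budget for gradients, updates and optimizer state that attains the optimal rate of FT in the same number of steps?*

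For smooth convex losses and large models, the answer is a fraction $(s/T)^{1/3}$ of the groups, where $s$ is the effective number of groups that must move. Our selector gives momentum to a group once the *accumulated* norm of its gradients crosses a threshold. The analysis assumes nothing about drift or about sparsity of the gradients.

Our contributions, all for smooth convex losses with exact gradients, are the following.

**(1) Acceleration in place.** We give a method with optimizer state on at most $M$ groups and no second copy of the weights (Theorem 4.1). For large $G$, it matches accelerated FT with a budget of order $G(s/T)^{1/3}$.

**(2) A matching lower bound.** This budget is necessary for all randomized zero-respecting methods, whatever their memory (Theorem 5.1). The error lower bound extends to arbitrary methods if the oracle may perturb queries by an arbitrarily small relative amount.

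**(3) The rate for every horizon.** With dense state, the lower bound is attained up to constants for all parameters (Theorem 5.2). The critical budget for $T\ge s$ is then $\max\{G(s/T)^{1/3},\sqrt{sG}\}$.

## 2. Preliminaries

**Groups and norms.** The parameters $\theta=(\theta_1,\dots,\theta_G)$ consist of $G$ groups in $\mathbb R^d$, such as rows of weight matrices. We write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_1=\sum_g\|\theta_g\|$. For a set $W$ of groups, $p_W$ is $p$ with all other groups set to zero.

**Losses.** Fix an initialization $\theta^0$. The class $\mathcal F(L,R_1,R_2)$ contains the convex losses $\mathcal L$ with $L$-Lipschitz gradient that have a minimizer $\theta^\star$ with
$$\|\theta^\star-\theta^0\|_1\le R_1,\qquad \|\theta^\star-\theta^0\|\le R_2 .$$
Without loss of generality, $s:=R_1^2/R_2^2\in[1,G]$. The minimizer may differ from $\theta^0$ in every group, even when $s$ is small. The *error* of an output $\hat\theta$ is $\mathcal L(\hat\theta)-\mathcal L(\theta^\star)$.

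**Full fine-tuning.** Accelerated gradient descent has error $O(LR_2^2/T^2)$ after $T$ steps (Nesterov, 2004). Theorem 5.1 with $M=G$ shows that this order is optimal on our class for every $s$, when $d\ge 2T$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal.

## 3. Problem Formulation: Matching Full Fine-tuning

**Definition 3.1 (Budget-$M$ method).** At each of $T$ steps, the method chooses a point and a set $S_t$ of at most $M\le G$ groups, using earlier answers and its own randomness. It receives the loss and the gradients of the groups in $S_t$ at that point. It knows $T,L,R_1,R_2$. It is *zero-respecting* if each scalar parameter keeps its initial value, in all queries and in the output, until a nonzero partial derivative has been returned for it.

This class contains gradient, momentum and Adam updates combined with any selection rule based on the history.

**Definition 3.2 (In-place method).** A budget-$M$ method is *in place* if it keeps one live copy of the weights, evaluates gradients only there, and overwrites only the groups in $S_t$ at step $t$. Its other storage is $O(M)$ vectors in $\mathbb R^d$ and $O(G)$ scalars. In particular, it keeps no copy of $\theta^0$.

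**Definition 3.3 (Matching FT).** A method *matches FT with factor $K$* if, on every loss in the class, its error is at most $KLR_2^2/T^2$ with probability at least $3/4$.

We write $E:=\lceil TM/G\rceil$ for the number of passes over the groups that the budget allows.

## 4. Accelerated Fine-tuning in Place

### 4.1. Intuitive Insights

We divide the groups into *hot* ones, which have momentum, and *cold* ones, which have only a scalar counter.

**Cold groups cost little.** Suppose that the weighted gradient norms of a group sum to $O(\rho)$. Neglecting this group then costs $O(\rho)$ times its distance from the minimizer. The total cost over all cold groups is $O(\rho R_1)$, with no factor of $G$.

**Few groups become hot.** A momentum-free sweep turns large cold gradients into a decrease of the loss. The available decrease is bounded, so few counters can reach $\rho$. A sweep in random order is close to a simultaneous gradient step, although the full gradient is never stored.

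**Sudden gradients pay for the delay they cause.** A cold group may acquire a large gradient within one round. We then shorten the round so that its counter grows by only $\rho$, and make the group hot. A step on this group gives enough progress to bound the number of shortened rounds.

### 4.2. The Method

Let $f=\mathcal L/L$. Let $Q$ be the least power of two with $Q\ge 2G/M$. Partition the groups into $Q$ blocks of at most $M$ groups each, allowing empty blocks. Each round below takes at most $C_0Q$ steps, for a universal $C_0\ge1$. Given $\delta\in(0,1)$, set
$$H=\Big\lfloor\frac{T}{2C_0Q}\Big\rfloor,\quad \Lambda=2\log\frac{2T}{\delta},\quad \gamma=\frac1{96H\sqrt\Lambda},\quad k=\min\Big\{H,\frac{\gamma M}{\Lambda}\Big\},$$
$$\rho=\frac{32R_1}{k}+\frac{6R_2}{Q\sqrt k}.\tag{1}$$
If $H=0$, the method returns $\theta^0$.

**Algorithm 1 (Accelerated Think–Touch in place).** Start with $y=z=\theta^0$, $A=Q^{-2}$, hot set $W=\emptyset$ and counters $\ell_g=0$. Perform $2H$ rounds and return $y$. A round consists of the following operations.

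1. **Extrapolate.** Let $a>0$ solve $a^2=A+a$, and put $x=(Ay+az)/a^2$.
2. **Solve on the hot groups.** Using Lemma C.1, find $v$, equal to $x$ outside $W$, such that $p=\nabla f(v)$ satisfies
$$\langle p,x-v\rangle\ge \tfrac12Q^2\|p_W\|^2.\tag{2}$$
3. **Scan.** At $v$, record $\|p_g\|$ for every $g\notin W$. Keep the gradient of a cold group $g^\circ$ with the largest norm. If $a\|p_{g^\circ}\|>\rho$, call the round *short* and set $\tau=\rho/(a\|p_{g^\circ}\|)$ and $b=\frac12p_{\{g^\circ\}}$. Otherwise, or if no group is cold, set $\tau=1$ and $b=0$.
4. **Sweep.** Put $\eta=\gamma\tau a$. Starting at $v$, visit the blocks in uniformly random order. On the cold groups of each block, subtract $\eta$ times the current gradient of $f$. Denote the total displacement by $h$.
5. **Update.** With $A^+=A+\tau a$ and $\omega=\tau a^2/A^+$, set
$$y^+=(1-\omega)y+\omega v+h-\omega b,\qquad z^+=z-\tau aQ^2p_W+h .$$
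6. **Refresh.** For each $g\notin W$, add $\tau a\|p_g\|$ to $\ell_g$, and add $g$ to $W$ if $\ell_g\ge\rho$. If now $|W|>M$, stop and return the live weights.

In a short round, $g^\circ$ becomes hot. Hence $x,y,z,v$ coincide on cold groups before each sweep, and separate copies are needed only on $W$. The vector $h$ is written directly into the live weights and is never stored. The method is therefore in place. It is also zero-respecting.

### 4.3. Theoretical Analysis

**Theorem 4.1 (In-place rate).** *For every $\mathcal L\in\mathcal F(L,R_1,R_2)$ and all $T,M,G,d$, Algorithm 1 uses at most $T$ steps. With probability at least $1-\delta$, its error is at most*
$$CL\left(\frac{R_2^2}{T^2}+\frac{R_1^2}{E^3}+\frac{\Lambda^{3/2}R_1^2}{ME}\right).\tag{3}$$

The proof is in Appendix C.

**Remark 4.2 (The three terms).** The first term is the error of accelerated FT. The second is the cost of discovering which groups matter, and Section 5 shows that it cannot be improved for $s\le E\le G$. The third comes from denying momentum to cold groups. It is dominated by the second when $M\ge\Lambda^{3/2}E^2$. For any fixed budget, all three tend to zero as the horizon grows.

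## 5. The Critical Budget

### 5.1. Matching Lower and Upper Bounds

Define
$$\mathcal E:=L\left(\frac{R_2^2}{T^2}+\frac1{E^2}\min\Big\{R_2^2,\ \frac{R_1^2}{\min\{E,G\}}\Big\}\right).$$

**Theorem 5.1 (Lower bound).**

*(i) Let $d\ge2T$. For every zero-respecting budget-$M$ method, some quadratic in $\mathcal F(L,R_1,R_2)$ forces error at least $c\mathcal E$ with probability at least $1/3$.*

*(ii) Fix $\epsilon>0$, and allow the oracle to answer a query $\theta$ at any point within distance $\epsilon\|\theta-\theta^0\|$ of it. Let $d\ge CT^2(1+\epsilon^{-2})$. For every budget-$M$ method, some quadratic in the class and some such oracle force expected error at least $c\mathcal E$.*

**Theorem 5.2 (Upper bound with dense state).** *For all $T,M,G,d$, there is a zero-respecting budget-$M$ method with expected error at most $C\mathcal E$ on $\mathcal F(L,R_1,R_2)$.*

The proofs are in Appendices E and D, respectively. For $d\ge2T$, the minimax expected error of zero-respecting methods is thus $\Theta(\mathcal E)$.

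### 5.2. The Budget Law

**Corollary 5.3 (Critical budget).** *Let $T\ge s$ and $M^\star=\max\{G(s/T)^{1/3},\sqrt{sG}\}$.*

*(i) Suppose $G\ge s^{1/3}T^{5/3}(2\log 8T)^{3/2}$. Then $M^\star=G(s/T)^{1/3}$, and for every $M\ge M^\star$, Algorithm 1 with $\delta=1/4$ matches FT in place with a universal factor.*

*(ii) For every $G$ and every $M\ge M^\star$, a method with dense state matches FT with a universal factor.*

*(iii) For every $K$ there is $c_K>0$ with the following property. If $d\ge 2T$, $T\ge1/c_K$, and a zero-respecting method matches FT with factor $K$, then $M\ge c_KM^\star$.*

*Proof.* If $M\ge M^\star$, then $E^3\ge sT^2$ and $GE^2\ge sT^2$. Theorem 5.2 and Markov's inequality give (ii).

Under the condition in (i), we have $G^2(s/T)^{2/3}\ge\Lambda^{3/2}sGT$. This identifies $M^\star$ and gives $ME\ge\Lambda^{3/2}sT^2$. Each term in parentheses in (3) is then at most $R_2^2/T^2$.

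For (iii), Theorem 5.1(i) gives
$$T^2\min\{1,s/\min\{E,G\}\}\le (K/c)E^2.$$
For large $T$ this excludes $E=1$, so $E\le 2TM/G$. If $s\ge\min\{E,G\}$, we obtain $M\ge c_KG\ge c_KM^\star$. Otherwise both $E^3$ and $GE^2$ are at least $(c/K)sT^2$, which gives the claim. ∎

**Remark 5.4 (Adaptive selection is necessary).** Suppose that a zero-respecting method chooses its sets $S_t$ independently of the answers. Then some group is selected fewer than $2E$ times with probability at least $1/2$. A chain of $2E$ links in that group, as in Appendix E, forces error $\Omega(LR_2^2/E^2)$. For large $T$, such a method needs $M=\Omega(G)$ to match FT, even when $s=1$.

## 6. Conclusion

For smooth convex losses and large models, a fraction of order $(s/T)^{1/3}$ of the gradients, updates and optimizer state suffices to attain the worst-case rate of accelerated FT. No zero-respecting method can use a smaller order of budget.

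Our results assume exact gradients and known bounds $L,R_1,R_2$, and the constants are large. They do not cover nonconvex losses or mini-batch noise. The lower bound does not cover methods that both perturb undiscovered parameters and receive exact answers. We also leave open whether the third term of (3) can be improved, so the in-place budget is determined only under the condition in Corollary 5.3(i).

## A. Related Work

**Selective fine-tuning.** The budget problem and the requirement to select before differentiating come from LC-FT (2026). BAdam (Luo et al., 2024) and LISA (Pan et al., 2024) also save memory by changing the active blocks over time. Our assumptions differ from those of LC-FT: we require convexity and global smoothness, and we need neither a Polyak–Łojasiewicz condition nor a drift condition.

**Coordinate descent.** Uniform accelerated sampling gives error $O(LR_2^2/E^2)$. Nonuniform sampling can exploit known smoothness constants (Allen-Zhu et al., 2016). The probabilities that optimize the bound of Qu & Richtárik (2016) depend on the unknown minimizer. These methods keep dense auxiliary vectors. Greedy selection (Nutini et al., 2015) uses the full gradient. The guarantees of its approximations (Stich et al., 2017; Salehi et al., 2018) depend on the accuracy of maintained estimates.

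**Rates under an $\ell_1$ radius.** For scalar groups, $N$ full gradients give error $\widetilde O(LR_1^2/N^3)$. Ouyang (2026) proved this for quadratics, and Martínez-Rubio et al. (2026) and Loginov et al. (2026) proved it in general. These results already give an $E^{-3}$ rate when $d=1$, up to logarithms, by retaining many dense gradients. They cannot extend to high-dimensional groups, where $N$ full gradients leave error $\Omega(LR_2^2/N^2)$ even for $s=1$. Our improvement comes from visiting groups unequally, and Theorem 4.1 obtains it without dense state.

**Borrowed tools.** The relative-error proximal step is due to Monteiro & Svaiter (2013). Shortening it is the momentum damping of Carmon et al. (2022). Promoting repeatedly violated items follows the spirit of Clarkson (1995). Lemma D.1 is a form of the bound of Qu & Richtárik (2016). Lemma D.2 adds progressive freezing to accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023). The lower bound uses Nesterov's (2004) chain, together with zero-respecting methods and hidden directions (Woodworth & Srebro, 2016; Carmon et al., 2020). Related search arguments appear for uniform coordinate sampling in Lobanov (2026) and for nonconvex finite sums in Dorn (2026).

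## B. Two Basic Lemmas

In all proofs we normalize to $L=1$ and $\theta^0=0$. We write $u=\theta^\star$ and $\Delta(y)=f(y)-f(u)$, so $\Delta(0)\le R_2^2/2$.

**Lemma B.1 (Shortened accelerated step).** *Let $A\ge0$, $a>0$, $a^2=A+a$ and $x=(Ay+az)/a^2$. Let $\tau\in(0,1]$, $A^+=A+\tau a$ and $\omega=\tau a^2/A^+$. For any $v,h'$, put $p=\nabla f(v)$ and $y^+=(1-\omega)y+\omega v+h'$. Then*
$$A^+\Delta(y^+)-A\Delta(y)\le \tau a\langle p,z-u\rangle-\tau a^2\langle p,x-v\rangle+A^+\langle p,h'\rangle+\frac{A^+}{2\omega}\|h'\|^2 .$$

*Proof.* We have $1-\omega=(1-\tau)A/A^+\ge0$ and $y^+=(1-\omega)y+\omega(v+h'/\omega)$. Convexity and smoothness give
$$A^+\Delta(y^+)\le(1-\tau)A\Delta(y)+\tau a^2\Delta(v)+A^+\langle p,h'\rangle+\frac{A^+}{2\omega}\|h'\|^2.$$
Convexity at $v$ also gives
$$a^2\Delta(v)-A\Delta(y)\le A\langle p,v-y\rangle+a\langle p,v-u\rangle=a^2\langle p,v-x\rangle+a\langle p,z-u\rangle.$$
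Combining the two displays proves the lemma. ∎

Since $a=\frac12+\sqrt{A+1/4}$, a round with $\tau=1$ increases $\sqrt A$ by at least $1/2$. After $H$ such rounds, $A\ge H^2/4$.

For positive weights $q_g$, define the dual pair of norms
$$\|h\|_q^2=\sum_g\|h_g\|^2/q_g^2,\qquad \|p\|_*^2=\sum_gq_g^2\|p_g\|^2 .$$

**Lemma B.2 (Relative-error criterion).** *Let $v^\star$ minimize $P(v)=f(v)+\frac12\|v-x\|_q^2$. If $\|\nabla P(v)\|_*\le\frac12\|x-v^\star\|_q$, then $p=\nabla f(v)$ satisfies*
$$\langle p,x-v\rangle\ge\tfrac12\|p\|_*^2.\tag{4}$$

*Proof.* Strong convexity gives $\|v-v^\star\|_q\le\|\nabla P(v)\|_*$. By the triangle inequality, $\|\nabla P(v)\|_*\le\|v-x\|_q$. Now use the identity
$$\|\nabla P(v)\|_*^2=\|p\|_*^2-2\langle p,x-v\rangle+\|v-x\|_q^2.\qquad∎$$

## C. Analysis of the In-Place Method

### C.1. The hot solve and the cold sweep

We use two published facts about a convex function $P$ with $\beta$-Lipschitz gradient and minimizer $v^\star$. Starting from $x$, $N$ accelerated gradient steps give $P(v)-P(v^\star)\le C\beta\|x-v^\star\|^2/N^2$ (Nesterov, 2004). Starting from $x$, $N$ steps of OGM-G give $\|\nabla P(v)\|^2\le C\beta(P(x)-P(v^\star))/N^2$ (Kim & Fessler, 2021). Both methods store a constant number of vectors and move in the span of their gradients. As observed by Nesterov et al. (2021), running them in succession gives $\|\nabla P(v)\|\le C\beta\|x-v^\star\|/N^2$.

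**Lemma C.1 (Hot solve).** *If $|W|\le M$, a point satisfying (2) can be found in place in $O(Q)$ steps.*

*Proof.* Apply the combined method to $P(v)=f(v)+\|v-x\|^2/(2Q^2)$, with the groups outside $W$ frozen. This function is $2$-smooth. After $O(Q)$ steps, $\|\nabla_WP(v)\|\le\|x-v^\star\|/(2Q^2)$. Apply Lemma B.2 to the restricted function with $q_g=Q$. ∎

**Lemma C.2 (A random sweep approximates a gradient step).** *Let $\bar p=p-p_W$, and write the displacement of the sweep as $h=-\eta(\bar p+e)$. Conditionally on the past,*
$$\|e\|\le\sqrt\Lambda\,\|h\|\tag{5}$$
*with probability at least $1-2Q^2e^{-\Lambda}$.*

*Proof.* Let $h^j$ be the displacement after $j$ blocks. The blocks are disjoint, so smoothness gives
$$\|\nabla f(v+h^{j-1})-p\|\le\|h^{j-1}\|\le\|h\|.$$
Let $X_j\in[0,1]$ be the fraction of the squared norm of $\nabla f(v+h^{j-1})-p$ that lies in the $j$th visited block. Set $X_j=0$ if this vector vanishes. Then $\|e\|^2\le\|h\|^2\sum_jX_j$.

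The $j$th block is uniform among the $Q-j+1$ remaining ones. Thus $X_j$ has conditional mean at most $1/(Q-j+1)$. Since $\exp(t)\le1+2t$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_jX_j\Big)\le\prod_{i=1}^Q\Big(1+\frac2i\Big)=\frac{(Q+1)(Q+2)}2\le2Q^2.$$
Markov's inequality completes the proof. ∎

### C.2. Proof of Theorem 4.1

If $H=0$, then $E=O(1)$ and $\Delta(0)\le R_1^2/2$ proves the claim. Otherwise $H=\Theta(E)$, $QH=\Theta(T)$ and $2HQ\le T$.

By a union bound, (5) holds in every executed round except with probability $4HQ^2e^{-\Lambda}\le T^2e^{-\Lambda}\le\delta$. We work on this event, and the rest of the proof is deterministic.

**Step 1 (step sizes).** Initially $a\le2$, and $a$ grows by at most one per round. Thus $a\le3H$, and
$$\eta\sqrt\Lambda\le\gamma a\sqrt\Lambda\le\tfrac1{32}.$$
By (5), $\|h\|\le\eta\|\bar p\|+\|h\|/32$. Consequently,
$$\|h\|^2\le1.07\,\eta^2\|\bar p\|^2,\qquad\|e\|\le\|\bar p\|/31.\tag{6}$$
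We will also use $\tau a\le A^+\le a^2$ and $\tau^2a^2\le A^+$.

**Step 2 (one round).** Let $\xi$ be the sum of all earlier sweep displacements, and let $\xi^+=\xi+h$. On cold groups, $z_g=\xi_g$. Once a group is hot, $\xi_g$ no longer changes.

Apply Lemma B.1 with $h'=h-\omega b$. Using (2) and $\|h'\|^2\le2\|h\|^2+2\omega^2\|b\|^2$, we get
$$\begin{aligned}A^+\Delta(y^+)-A\Delta(y)\le{}&\underbrace{\tau a\langle p_W,z-u\rangle-\tfrac12\tau a^2Q^2\|p_W\|^2}_{\rm(I)}+\underbrace{\tau a^2(\|b\|^2-\langle p,b\rangle)}_{\rm(II)}\\&+\underbrace{\tau a\langle\bar p,\xi\rangle+A^+\langle\bar p,h\rangle+\tfrac{A^+}{\omega}\|h\|^2}_{\rm(III)}-\tau a\langle\bar p,u\rangle .\end{aligned}$$

Since $\tau^2\le\tau$, the update of $z$ gives
$${\rm(I)}\le\frac{\|(z-u)_W\|^2-\|(z^+-u)_W\|^2}{2Q^2}.$$

Term (II) vanishes unless the round is short. In a short round it equals $-\rho^2/(4\tau)\le-\rho^2/4$.

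For (III), the identity $\tau a\bar p=-h/\gamma-\tau ae$ gives
$$\tau a\langle\bar p,\xi\rangle=\frac{\|\xi\|^2-\|\xi^+\|^2}{2\gamma}+\frac{\|h\|^2}{2\gamma}-\tau a\langle e,\xi\rangle .$$
Put $\sigma=A^+\eta\|\bar p\|^2$. Note that $\eta/\omega=\gamma A^+/a\le1/32$ and $\eta/\gamma=\tau a\le A^+$. By (5) and (6),
$$A^+\langle\bar p,h\rangle\le-0.96\,\sigma,\qquad \frac{A^+}{\omega}\|h\|^2\le0.04\,\sigma,\qquad\frac{\|h\|^2}{2\gamma}\le0.54\,\sigma,$$
$$\tau a\|e\|\|\xi\|\le\sqrt{1.07\,\sigma\eta\Lambda}\;\|\xi\|\le0.1\,\sigma+3\eta\Lambda\|\xi\|^2 .$$
Hence
$${\rm(III)}\le\frac{\|\xi\|^2-\|\xi^+\|^2}{2\gamma}-\frac\sigma4+3\eta\Lambda\|\xi\|^2.$$

**Step 3 (summing over rounds).** Consider the state after any executed round. Let $\Sigma$ be the sum of the values $\sigma$ so far, and let $J$ be the number of short rounds. We use four bounds.

- Term (I) telescopes for each group from the time it becomes hot, when $z_g=\xi_g$. Its sum is at most $\|\xi-u\|^2/(2Q^2)\le(\|\xi\|^2+R_2^2)/Q^2$.
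- A counter grows by at most $\rho$ per round and stops once it reaches $\rho$. Thus $-\sum\tau a\langle\bar p,u\rangle\le\sum_g\ell_g\|u_g\|\le2\rho R_1$.
- The coefficients $3\eta\Lambda$ sum to at most $18H^2\gamma\Lambda=1/(512\gamma)$.
- Initially, $A\Delta(y)\le R_2^2/(2Q^2)$.

Put $\Phi=2\rho R_1+2R_2^2/Q^2$. Since $Q^{-2}\le1/(4\gamma)$,
$$A\Delta(y)+\frac{\Sigma}4+\frac{\rho^2J}4+\frac{\|\xi\|^2}{4\gamma}\le\Phi+\frac{\max\|\xi'\|^2}{512\gamma},$$
where $\xi'$ ranges over the earlier values of $\xi$. By induction over rounds, the left side is at most $2\Phi$: if this held earlier, then $\|\xi'\|^2\le8\gamma\Phi$, and the right side is at most $\frac{65}{64}\Phi$.

The choice (1) gives $8\Phi\le k\rho^2$. Therefore
$$A\Delta(y)\le k\rho^2/4,\qquad \Sigma\le k\rho^2,\qquad J\le k.\tag{7}$$

**Step 4 (the hot set fits the budget).** Since $A$ starts at $Q^{-2}$ and never exceeds $9H^2$,
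$$\sum\frac{\tau a}{A^+}\le\sum\log\frac{A^+}{A}\le\log(9H^2Q^2)\le\Lambda.$$
Applying Cauchy–Schwarz to each counter gives
$$\rho^2|W|\le\sum_g\ell_g^2\le\Big(\sum\frac{\tau a}{A^+}\Big)\Big(\sum\tau aA^+\|\bar p\|^2\Big)\le\frac{\Lambda\Sigma}\gamma\le\frac{\Lambda k\rho^2}{\gamma}\le M\rho^2 .$$
So the method never stops early.

**Step 5 (conclusion).** By (7), at most $H$ of the $2H$ rounds are short. Thus $A\ge H^2/4$ at the end, and
$$\Delta(y)\le\frac{k\rho^2}{H^2}\le\frac{2048R_1^2}{kH^2}+\frac{72R_2^2}{Q^2H^2}.\tag{8}$$
Substituting $1/k\le1/H+96H\Lambda^{3/2}/M$ proves (3). ∎

## D. The Optimal Rate with Dense State

We now replace the hot and cold classes by a range of sampling frequencies. Call $q$ *admissible* if every $q_g$ is a power of two in $[1,Q]$ and $\sum_gq_g\le2G$.

For admissible $q$, the numbers $\pi_g=q_g/Q$ lie in $[0,1]$ and sum to at most $M$. The polytope defined by these constraints has integral vertices. Hence some random set of at most $M$ groups has marginals $\pi_g$.

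### D.1. A proximal step in $O(Q)$ steps

**Lemma D.1 (Accelerated sampling).** *Let $q$ be admissible. Let $P$ be convex and $3$-smooth on an affine space $V$ obtained by freezing some groups. From $x\in V$, $N$ steps produce $v\in V$ such that, for all $w\in V$,*
$$\mathbb EP(v)-P(w)\le6Q^2\|x-w\|_q^2/N^2.$$

*Proof.* Put $a_t=t/2$, $A_t=t(t+1)/4$ and $y^0=z^0=x$. At step $t$, let $x^t=(A_{t-1}y^{t-1}+a_tz^{t-1})/A_t$, and let $p$ be the gradient of $P$ on $V$ at $x^t$. Sample $S$ with marginals $\pi$ and set $y^t=x^t-p_S/3$. Obtain $z^t$ by subtracting $a_t\pi_gp_g/3$ from $z_g^{t-1}$ for $g\in S$.

Convexity and smoothness show that $A_t(P(y^t)-P(w))$ increases by at most
$$a_t\langle p,z^{t-1}-w\rangle-A_t\|p_S\|^2/6.$$
The conditional expected increase of $\frac32Q^2\|z^t-w\|_q^2$ is
$$-a_t\langle p,z^{t-1}-w\rangle+a_t^2\,\mathbb E\|p_S\|^2/6.$$
Since $a_t^2\le A_t$, the sum of these two potentials is nonincreasing in expectation. Take $v=y^N$. ∎

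**Lemma D.2 (Weighted proximal step).** *For admissible $q$ and any $x$, a procedure with at most $C_1Q$ steps returns $v$ and $p=\nabla f(v)$. With probability at least $1/2$, they satisfy (4).*

*Proof.* **Step 1 (construction).** Let $P_0=f+\frac12\|\cdot-x\|_q^2$, with minimizer $v^\star$, and put $r=\|x-v^\star\|_q$. Let $V_0$ be the whole space. Obtain $v^0$ by two successive runs of Lemma D.1 on $P_0$, each of $32Q$ steps, starting from $x$.

For $j=1,\dots,n:=\log_2Q$, define
$$P_j=P_{j-1}+\frac{4^j}2\|\cdot-v^{j-1}\|_q^2.$$
Let $V_j\subseteq V_{j-1}$ freeze the groups with $q_g<2^j$ at their values in $v^{j-1}$. On a free group, the added curvature is $\sum_{i=0}^j4^i/q_g^2\le4/3$. So $P_j$ is $3$-smooth on $V_j$. Obtain $v^j$ by $32Q/2^j$ steps of Lemma D.1 from $v^{j-1}$.

Finally, compute the full gradient at $v=v^n$. The total number of steps is $O(Q)$.

**Step 2 (the gaps decay geometrically).** Put $m_j=\min_{V_j}P_j$ and $\Gamma_j=P_j(v^j)-m_j$. Lemma D.1 and strong convexity give $\mathbb E\Gamma_0\le r^2/4096$. For $j\ge1$ and $w\in V_j$,
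$$m_j\le m_{j-1}+\Gamma_{j-1},\qquad \frac{4^j}2\|w-v^{j-1}\|_q^2\le P_j(w)-m_{j-1}.\tag{9}$$
Thus the minimizer of $P_j$ on $V_j$ has squared $q$-distance at most $2\cdot4^{-j}\Gamma_{j-1}$ from $v^{j-1}$. Lemma D.1 gives
$$\mathbb E\Gamma_j\le\tfrac{12}{1024}\mathbb E\Gamma_{j-1}\le\tfrac1{64}\mathbb E\Gamma_{j-1}.$$

**Step 3 (the final gradient is small).** Let $\bar\Gamma_j=\sum_{i\ge j}\Gamma_i$. By (9), $P_j(v)\le P_n(v)\le m_j+\bar\Gamma_j$. Smoothness on $V_j$ and (9) then give
$$\sum_{g:\,q_g=2^j}\|\nabla_gP_j(v)\|^2\le6\bar\Gamma_j\quad(j\ge0),\qquad\|v-v^{j-1}\|_q^2\le2\cdot4^{-j}\bar\Gamma_{j-1}\quad(j\ge1).$$
For a group with $q_g=2^j$,
$$\nabla_gP_0(v)=\nabla_gP_j(v)-\sum_{i=1}^j4^i(v-v^{i-1})_g/q_g^2.$$
By the triangle inequality,
$$\|\nabla P_0(v)\|_*\le(\sqrt6+2\sqrt2)\sum_{j=0}^n2^j\sqrt{\bar\Gamma_j}.$$
Since $\mathbb E\bar\Gamma_j\le\frac{64}{63}64^{-j}r^2/4096$, the right side has expectation at most $r/4$. Markov's inequality and Lemma B.2 finish the proof. ∎

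### D.2. Proof of Theorem 5.2

Expected error $O(R_2^2/E^2)$ is attained by Lemma D.1 with all $q_g=1$, or by $\theta^0$ if $E=1$. It remains to attain
$$O\Big(\frac{R_2^2}{T^2}+\frac{R_1^2}{E^2\min\{E,G\}}\Big).$$

**Step 1 (the method).** Set $H=\lfloor T/(8C_1Q)\rfloor$. If $H=0$, then $E=O(1)$ and $\theta^0$ suffices. Otherwise let $k=\min\{H,G\}$ and define $\rho$ by (1). Start with $A=0$, $y=z=0$ and all $q_g=1$, and perform $2H$ rounds.

In each round, form $a$ and $x$ as in Lemma B.1. Repeat Lemma D.2 until (4) holds, which the method can check. Set
$$z_g^+=z_g-\tau aq_g^2p_g,$$
where $\tau\le1$ is the largest value such that $\|z_g^+\|\le\rho q_g^{3/2}$ for every group with $q_g<Q$. Update $A$ and $y$ as in Lemma B.1 with $h'=0$.

Then double $q_g$ for each group whose constraint is tight. All constraints are strict at the start of a round, so $\tau>0$. Every round with $\tau<1$ causes a doubling.

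**Step 2 (an invariant).** Let $w=-\sum\tau ap$, summed over the rounds so far, and let
$$N=\|z\|_q^2+\tfrac34\rho^2\sum_g(q_g-1).$$
A doubling leaves $N$ unchanged. Before the doublings of a round, Lemma B.1 and (4) give
$$A^+\Delta(y^+)-A\Delta(y)\le\tfrac12\big(\|z\|_q^2-\|z^+\|_q^2\big)-\tau a\langle p,u\rangle.$$
Hence $A\Delta(y)+N/2\le\langle w,u\rangle$ after every round.

**Step 3 (bounding the accumulated gradient).** The vector $w_g-z_g/q_g^2$ changes only at doublings. A doubling from $q_g=2^i$ changes it by a vector of norm $\frac34\rho\,2^{-i/2}$. If $q_g<Q$, we also have $\|z_g\|/q_g^2\le\rho q_g^{-1/2}$.

Summing the geometric series gives $\|w_g\|\le3\rho$ when $q_g<Q$, and $\|w_g-z_g/Q^2\|\le3\rho$ when $q_g=Q$. Therefore
$$\langle w,u\rangle\le3\rho R_1+\sqrt N\,R_2/Q\le 3\rho R_1+N/4+R_2^2/Q^2.$$
By Step 2 and (1),
$$A\Delta(y)+N/4\le3\rho R_1+R_2^2/Q^2\le\tfrac3{16}k\rho^2 .$$

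**Step 4 (conclusion).** The last display implies $\sum_g(q_g-1)\le k$. So $q$ stays admissible, and at most $H$ rounds have $\tau<1$. The final point therefore satisfies (8) with the present $H$ and $k$.

The budget allows $8H$ attempts of Lemma D.2. By the Azuma–Hoeffding inequality, fewer than $2H$ succeed with probability at most $e^{-H}$. In that case we return $\theta^0$. This adds at most $e^{-H}R_2^2/2=O(R_1^2/H^3)$ to the expected error.

Every update combines observed gradients with groupwise scalar coefficients, so the method is zero-respecting. ∎

## E. Proof of the Lower Bound

**Step 1 (chains).** A chain with $n$ links and height $b>0$ is the quadratic
$$\phi(y)=\frac18\sum_{j=1}^n(y_{j-1}-y_j)^2,\qquad y_0:=b.$$
It is convex and $1$-smooth, and it vanishes at $(b,\dots,b)$. By Cauchy–Schwarz,
$$y_n\le0\quad\Longrightarrow\quad\phi(y)\ge b^2/(8n).\tag{10}$$

Our losses are sums of chains on disjoint coordinates. Each link $y_j$ is a coordinate of some group, called its *host*. A link is *found* at the first step that selects its host and comes strictly after the preceding link was found. The first link can be found from step one onward. A chain is *finished* when all its links are found.

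If $y_{j-1}=y_j=y_{j+1}=0$, the derivative in $y_j$ vanishes (with $y_{n+1}$ omitted). By induction, a zero-respecting method keeps every unfound link at zero. Its answers through any step depend only on the hosts of links found by the end of that step. By (10), each unfinished chain contributes at least $b^2/(8n)$ to the error.

**Step 2 (the FT term).** Place one chain with $n=T+1$ and $b=R_2/\sqrt n$ in a single group. Both norms of the minimizer equal $R_2\le R_1$. The chain cannot be finished, so the error is at least $R_2^2/(32T^2)$.

**Step 3 (long horizons: $32E>G$).** Place in each group one chain with $n=2E$ and $b=R_1/(G\sqrt n)$. The minimizer has group-$\ell_1$ norm $R_1$ and Euclidean norm $R_1/\sqrt G\le R_2$.

At most $TM\le EG$ links are found, so at least half the chains are unfinished. The error is at least $R_1^2/(64GE^2)$. Since $G\le32\min\{E,G\}$, this gives the second term of $\mathcal E$.

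**Step 4 (short horizons: $32E\le G$).** Use one chain with $n=16E\le G/2$ and $b=\min\{R_2/\sqrt n,R_1/n\}$. Choose its hosts as a uniformly random sequence of distinct groups. The minimizer satisfies both radius bounds.

Fix the method's random seed. When link $j-1$ has just been found, the host of link $j$ is uniform among more than $G/2$ unused groups. Until that host is selected, the sequence of sets $S_t$ does not depend on it. Call link $j$ *quick* if it is found within the next $G/(4M)$ steps. These steps select at most $G/4$ groups, so the link is quick with probability at most $1/2$.

If the chain is finished within $T\le EG/M$ steps, fewer than $4E=n/4$ links fail to be quick. The expected number of quick links is at most $n/2$. By Markov's inequality, the chain is finished with probability at most $2/3$. Otherwise the error is at least
$$\frac{1}{8n^2}\min\Big\{R_2^2,\frac{R_1^2}{n}\Big\},$$
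which gives the second term of $\mathcal E$. Averaging yields a fixed choice of hosts with the same guarantee.

Choosing the instance for the larger term of $\mathcal E$ proves Theorem 5.1(i).

**Step 5 (arbitrary methods).** Keep the same chains and hosts, and let $D=\lceil12T/\epsilon^2\rceil$. Replace each link by $\langle w,\theta\rangle$, where $w$ is an independent uniform unit vector in a private set of $D$ coordinates of its host. These vectors are orthonormal, so smoothness and both radii are unchanged. Dimension $2TD$ suffices.

Consider an idealized oracle that removes from each query its components along all links not yet found, and answers at the resulting point. Its answers depend only on links found by the end of the current step. Steps 2–4 therefore apply to the progress of any method. In each construction, a uniformly chosen chain is unfinished with probability at least $1/3$.

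Given the hosts and the history, the directions of unfound links remain independent and uniform. The part removed from a query $\theta$ thus has expected squared norm at most $\|\theta\|^2/D$. By Markov's inequality and a union bound, some idealized answer violates the precision $\epsilon$ with probability at most $T/(D\epsilon^2)\le1/12$. The actual oracle gives the idealized answer whenever it is allowed, and the exact answer otherwise.

In the idealized run, the output's component along the last link of an unfinished chain is conditionally symmetric. It is therefore nonpositive with probability at least $1/2$. In the actual run, (10) consequently applies to a uniformly chosen chain with probability at least $\frac16-\frac1{12}=\frac1{12}$. Summing over the chains and averaging over the instance proves Theorem 5.1(ii). ∎
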